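# How Fast Is the Deepest Point?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a distribution on $\mathbb R^d$, $d\ge2$, that gives probability at least $1/2$ to every closed half space containing the origin. We show that, if $P$ is not concentrated on a line, the sample deepest points are $\sqrt n$ consistent. No density or moment is needed. If $P$ also gives no mass to hyperplanes through the origin, we find the exact rate of the farthest deepest point. No estimator of the deepest point improves on this rate uniformly over nearby, possibly asymmetric, distributions. For a distribution on the moment curve the error has order $n^{-(d-1)/2}$. In that example, for $d\ge4$, the origin is itself a sample deepest point with probability tending to one, and the rescaled set of deepest points converges to an explicit random convex body.

Keywords and phrases: half space depth; min-max majority; angular symmetry; local minimax bound; moment curve; random convex set.

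## 1 INTRODUCTION

The rate of convergence of a univariate median depends on the mass near the center. A positive density gives the $\sqrt n$ rate, a vanishing density slows it, and a gap destroys consistency. The deepest point of Tukey (1975) and Donoho and Gasko (1992), which is the min-max majority point of Caplin and Nalebuff (1988), is built from univariate projections. One might expect it to share this weakness.

The existing theory reflects that expectation. Nolan (1999, Lemma 2) proved $\sqrt n$ consistency under two conditions:

(i) every projection has a unique median at the origin;

(ii) the marginal densities at the origin are positive, bounded and continuous.

Nolan also found the limit distribution in the plane. Bai and He (1999) and Massé (2002) treated higher dimensions, again under density conditions. The finite sample bounds of Chen, Gao and Ren (2018), Zhu, Jiao and Steinhardt (2020), and Bočinec and Nagy (2025) give the $\sqrt n$ rate when every marginal distribution function grows linearly at the center. Ramsay, Jagannath and Chenouri (2022) bound the error through the decay of the population depth, which they compute for particular models.

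In this paper we ask how far Nolan's rate result can be improved. For $d\ge2$, condition (ii) can be deleted altogether, provided $P$ is not concentrated on a line. The reason is that a candidate point must survive all projections, and averaging over tilted projections supplies the missing density. This is a quantitative form of the uniqueness of a center of symmetry (Liu, 1990; Zuo and Serfling, 2000). It parallels the known uniqueness and quadratic growth results for the spatial median (Milasevic and Ducharme, 1987; Minsker and Strawn, 2024).

We then give a lower bound that identifies the rate whenever hyperplanes through the center have no mass. We also show that spherical distributions are least favorable for the volume of the central regions. Two examples mark the limits of the theory. In the first, the rate improves with the dimension, and for $d\ge 4$ the limit is a set with interior. In the second, the maximal depth is slightly below $1/2$ and the set of deepest points converges arbitrarily slowly. The results are stated in Section 2, discussed in Section 3 and proved in Section 4.

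## 2 RESULTS

For a unit vector $u$ write $H_{ut}=\{x:u'x\ge u't\}$. Let $P_n$ be the empirical measure of $n$ independent copies of $X\sim P$. For a set $A$ put $\|A\|=\sup_{t\in A}|t|$. Throughout, $d\ge2$.

**1 DEFINITION.** The depth of $t$ under $Q$ is $D_Q(t)=\inf_uQH_{ut}$, and $\mathcal T(Q)$ is the set of its maximizers. We abbreviate $D_P$, $D_{P_n}$ and $\mathcal T(P_n)$ to $D$, $D_n$ and $\mathcal T_n$.

An upper bound on $\|\mathcal T_n\|$ applies to every rule for choosing a deepest point. Our symmetry condition is

$$PH_{u0}\ge 1/2\quad\text{for all }u.\tag{S}$$

It follows from angular symmetry about the origin, and also from Nolan's condition (i).

**2 DEFINITION.** The central region at level $\epsilon$ and its radius are

$$R(\epsilon)=\{t:D(t)\ge 1/2-\epsilon\},\qquad r(\epsilon)=\|R(\epsilon)\|.$$

The sets $\mathcal T(Q)$ are nonempty, compact and convex. Under (S), so is $R(\epsilon)$ for $0\le\epsilon<1/2$ (Rousseeuw and Ruts, 1999).

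**1 THEOREM.** *Suppose (S) holds and $P$ is not concentrated on a line. Then $\sqrt n\,\|\mathcal T_n\|=O_p(1)$.*

*More precisely, there are $\sigma,\kappa>0$ such that, for each unit vector $e$ and some $\rho=\rho(e)>0$,*

$$\mathbb P\{|e'X|\le\sigma,\ \ \rho\le|X-(e'X)e|\le2\rho\}\ge\kappa.\tag1$$

*For any such $\sigma$ and $\kappa$,*

$$r(\epsilon)\le20\,\sigma\epsilon/\kappa\qquad\text{when }\epsilon<\kappa/20.\tag2$$

*Let $x>0$ and $\epsilon_n=\zeta+(C_0\sqrt d+x)/\sqrt n$, where $C_0$ is an absolute constant, and suppose $\epsilon_n<\kappa/40$. Even if $\zeta n$ observations are replaced arbitrarily, with probability at least $1-e^{-2x^2}$ every deepest point has norm at most $40\sigma\epsilon_n/\kappa$.*

The next result shows that $r$ determines the rate, up to constant factors in its argument and its value.

**2 THEOREM.** *Suppose (S) holds and $P$ gives no mass to any hyperplane through the origin. There are constants $\eta,C>0$, depending only on $P$, with the following properties. Let $1\le a\le\sqrt n/C$ and $r_n=r(a/\sqrt n)$.*

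*(a) The sample deepest points satisfy*

$$\mathbb P\{\|\mathcal T_n\|>r_n\}\le Ce^{-a^2/C},\qquad \mathbb P\{\|\mathcal T_n\|\ge\eta r_n\}\ge e^{-Ca^2}.$$

*(b) There is a distribution $Q$, within total variation distance $Ca/\sqrt n$ of $P$, such that every estimator $\hat T$ based on $n$ observations satisfies*

$$\max_{G\in\{P,Q\}}\mathbb P_G\{\operatorname{dist}(\hat T,\mathcal T(G))\ge\eta r_n\}\ge e^{-Ca^2}.$$

For volume there is a version of (2) with the best constant. Let $B$ be the unit ball, and let $c_d$ be the density at $0$ of one coordinate of a uniform unit vector.

**3 THEOREM.** *Under the conditions of Theorem 1, suppose also that $P$ has no atom at the origin. Put $\bar p=c_d\,\mathbb E|X|^{-1}\in(0,\infty]$. Then*

$$\limsup_{\epsilon\to0}\ \epsilon^{-d}\operatorname{vol}R(\epsilon)\le\operatorname{vol}(B)/\bar p^{\,d},$$

*with equality if $P$ is spherically symmetric.*

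The rate can be much faster than $\sqrt n$. Put $m=d-1$ and consider the moment curve on the unit sphere,

$$\gamma(\theta)=\Big(\tbinom mj^{1/2}\cos^{m-j}\theta\,\sin^j\theta\Big)_{j=0}^m,\qquad\Gamma=\{\pm\gamma(\theta):0\le\theta<\pi\}.$$

Let $P_\Gamma$ be the law of $\xi\gamma(\Theta)$, where $\Theta$ is uniform on $[0,\pi)$ and $\xi$ is an independent fair sign. As in Nolan's limit theorem, let $Z$ be the continuous centered Gaussian process on the sphere with covariance $P_\Gamma(H_{u0}\cap H_{v0})-1/4$.

**4 THEOREM.** *Let $P=P_\Gamma$.*

*(a) As $\epsilon\to0$, $r(\epsilon)$ has exact order $\epsilon^m$. Hence $n^{m/2}\|\mathcal T_n\|$ is $O_p(1)$ and is not $o_p(1)$.*

*(b) If $d\ge4$, then $\mathbb P\{0\in\mathcal T_n\}\to1$ and, in the Hausdorff metric,*

$$n^{m/2}\,\mathcal T_n\ \to^{\mathcal D}\ K=\Big\{t:\ u't\le2\Big[\frac\pi2\big(Z(u)-\min Z\big)\Big]^m\ \text{ for all }u\in\Gamma\Big\}.$$

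*Here the minimum is over the whole sphere. Almost surely, $K$ is compact and contains a neighborhood of the origin.*

Finally, Theorem 1 has no extension to a maximal depth that is merely close to $1/2$.

**5 PROPOSITION.** *For every odd $k\ge3$ and every positive sequence $a_n\to0$, there is a density on $\mathbb R^2$ whose unique deepest point is the origin, with depth $1/2-1/(2k)$, and for which $\mathbb P\{\|\mathcal T_n\|\ge a_n\}\to1$.*

## 3 DISCUSSION

(i) Let $P$ be uniform on the two unit balls centered at $\pm(2,\dots,2)$. Each coordinate has a gap at zero. The coordinatewise median is therefore inconsistent, and a bound based on the least favorable projection gives no convergence. By Theorem 1, the deepest point is $\sqrt n$ consistent.

(ii) The constants in Theorem 1 are often free of the dimension. Suppose $\mathbb E(e'X)^2\le1$ for all unit $e$, and $\mathbb P\{\rho_0\le|X|\le2\rho_0\}\ge1/2$ for some $\rho_0\ge3$. By Chebyshev's inequality, with probability at least $1/4$ we have both $|e'X|\le2$ and $\rho_0/2\le|X-(e'X)e|\le2\rho_0$. So (1) holds with $\sigma=2$ and $\kappa=1/8$. The error bound of order $\zeta+\sqrt{d/n}$, which Chen, Gao and Ren (2018) proved for elliptical laws, thus holds for all such $P$ satisfying (S), including discrete ones.

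(iii) The factor $1/\kappa$ in (2) is needed. Take $X=(\xi_1,\xi_2e^{-V})$, with fair signs $\xi_i$ and $V$ uniform on $[0,M]$, $M\ge1$, all independent. Then (1) holds with $\sigma=2$ and $\kappa=(\log2)/(2M)$. For $0<s\le1/2$, the event $0\le X_1+wX_2<s$ forces $|w|e^{-V}\in(1-s,1+s)$, so it has probability at most $3s/M$. Hence $r(\epsilon)\ge M\epsilon/3$ for small $\epsilon$.

(iv) Every power rate faster than $\sqrt n$ occurs for some density. Let the coordinates be independent, with density proportional to $|x|^{\alpha-1}$ on $[-1,1]$, where $0<\alpha<1$. Every slab of width $h$ has mass $O(h^\alpha)$, and the coordinate slabs at the origin attain this order. Thus $r(\epsilon)$ has order $\epsilon^{1/\alpha}$.

(v) The lower bound in Theorem 2(a) concerns the farthest deepest point. Theorem 4(b) shows that it fails for the nearest one. Theorem 2(b) covers every selection rule and every other estimator, but $Q$ need not be symmetric. It therefore does not restrict estimators that are required to work only under exact symmetry. Over distributions within $O(n^{-1/2})$ of $P$, the sample deepest point attains the rate in (b), by (3) and (4) below.

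(vi) Nolan singled out spherical symmetry as the case in which the limit process is distribution free. By Theorem 3, for a given law of $|X|$, it is also a case in which the central regions have asymptotically the largest volume.

## 4 PROOFS

Write $\Delta(Q,G)=\sup_{u,t}|QH_{ut}-GH_{ut}|$. The Vapnik–Chervonenkis and bounded differences inequalities (Devroye and Lugosi, 2001, Chapters 2–4) give an absolute constant $C_0$ such that, for every $P$, $n$ and $x>0$,

$$\mathbb P\{\sqrt n\,\Delta(P_n,P)>C_0\sqrt d+x\}\le e^{-2x^2}.\tag3$$

Since $|D_Q-D|\le\Delta(Q,P)$, condition (S) gives the standard inclusion

$$\mathcal T(Q)\subset R(2\Delta(Q,P)).\tag4$$

Condition (S) also gives $\mathbb P\{u'X>0\}\le1/2$. If $t\in R(\epsilon)$, then $\mathbb P\{u'X\ge u't\}\ge1/2-\epsilon$. Therefore

$$\mathbb P\{0<u'X<u't\}\le\epsilon\qquad\text{for all }t\in R(\epsilon),\ u\in\mathbb R^d.\tag5$$

**PROOF OF THEOREM 1:** For a unit vector $e$, choose a point $x$ in the support of $P$ and off the line $\mathbb Re$. Take $\sigma=|x|+1$ and $\rho=\frac23\operatorname{dist}(x,\mathbb Re)$. The inequalities inside (1) hold throughout a small ball about $x$, for all directions near $e$. Compactness of the sphere gives (1).

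Now let $t=se\in R(\epsilon)$ with $s>0$. Let $g$ be a standard normal vector in $e^\perp$, independent of $X$, and put

$$u=e+(\sigma/\rho)g.$$

Then $u't=s$ for every $g$. Given a value of $X$ in the event in (1), the variable $u'X$ is normal, with mean in $[-\sigma,\sigma]$ and standard deviation in $[\sigma,2\sigma]$. Its density on $(0,\sigma)$ is at least $e^{-2}/(\sigma\sqrt{2\pi})>1/(20\sigma)$. Averaging (5) over $g$ gives

$$\epsilon\ \ge\ \kappa\,\frac{\min(s,\sigma)}{20\sigma}.$$

If $\epsilon<\kappa/20$, this forces $s<\sigma$, and (2) follows.

Replacing $\zeta n$ observations changes $\Delta(P_n,P)$ by at most $\zeta$. The remaining assertions follow from (2), (3) and (4). ∎

**PROOF OF THEOREM 2:** Here $PH_{u0}=1/2$ for all $u$, and $\mathcal T(P)=\{0\}$ by (2). The upper bound in (a) follows from (3) and (4). For the lower bounds we use Le Cam's two point method, tilting $P$ so that all minimizing directions point to one side. Put

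$$\delta(u,v)=\mathbb P\{(u'X)(v'X)<0\}.$$

This function is continuous on pairs of unit vectors, by dominated convergence.

**(A) PROPERTY:** *There are $\eta_0,b\in(0,1)$ such that each unit vector $e$ has an associated unit vector $v$ with $\delta(u,v)\ge b$ whenever $u'e\ge-\eta_0$.*

PROOF OF PROPERTY (A). Fix $e$. Proper subspaces have no mass, so there are support points $x_1,\dots,x_d$ such that any $d$ of $e,x_1,\dots,x_d$ are linearly independent. Write $-e=\sum\alpha_iy_i$ with $\alpha_i>0$ and $y_i=\pm x_i$. Choose a unit vector $v$ with $v'y_i>0$ for all $i$.

If $u$ is a unit vector with $u'e\ge0$, then $u'y_i<0$ for some $i$. Thus $(u'x)(v'x)<0$ near $x_i$, and $\delta(u,v)>0$. By continuity and compactness, there are $b_e,\eta_e>0$ such that $\delta(u,v)\ge b_e$ whenever $u'e\ge-2\eta_e$. The same $v$ serves, with constants $b_e$ and $\eta_e$, for all unit vectors within $\eta_e$ of $e$. A finite cover of the sphere establishes (A).

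Put $\epsilon=a/\sqrt n$. We may assume $r_n>0$. Let $t$ be a farthest point of $R(\epsilon)$, put $s=t/2$ and $e=s/|s|$, and take $v$ from (A). Set

$$\zeta=(C_0\sqrt d+1)\epsilon,\qquad\lambda=(6\epsilon+2\zeta)/b.$$

For $C$ large enough, $\lambda<1$. Let $Q_0$ have density $1-\lambda\operatorname{sign}(v'x)$ with respect to $P$. The sets $H_{u0}\setminus H_{v0}$ and $H_{v0}\setminus H_{u0}$ each have $P$-mass $\delta(u,v)/2$, so

$$Q_0H_{u0}=(1-\lambda)/2+\lambda\,\delta(u,v).$$

Applying (5) to $u$ and $-u$ shows that the symmetric difference of $H_{us}$ and $H_{u0}$ has $P$-mass at most $\epsilon$. Its $Q_0$-mass is then at most $2\epsilon$.

Let $G$ be any distribution with $\Delta(G,Q_0)\le\zeta$. Then

$$GH_{vs}\le\frac{1-\lambda}2+2\epsilon+\zeta,\qquad GH_{us}\ge\frac{1-\lambda}2+4\epsilon+\zeta\quad\text{if }u'e\ge-\eta_0.$$

The infimum defining $D_G(s)$ may therefore be restricted to directions with $u'e<-\eta_0$. For these directions, and for $|z|\le\eta_0|s|/2$, we have $u'z\ge u's+\eta_0|s|/2$. With $\eta=\eta_0/8$, it follows that

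$$D_G(z)\le D_G(s)\qquad\text{for }|z|\le2\eta r_n.\tag6$$

If such a $z$ is deepest, so is $s$. Hence $\|\mathcal T(G)\|\ge2\eta r_n$.

If $G$ dominates a positive multiple of the standard normal law, then the slabs $\{u's\le u'x<u's+\eta_0|s|/2\}$ have $G$-mass bounded below uniformly in $u$. Inequality (6) is then strict, and every point of $\mathcal T(G)$ has norm greater than $2\eta r_n$.

For any event $A$ determined by the sample, the Cauchy–Schwarz inequality gives

$$Q_0^n(A)^2\le(1+\lambda^2)^nP^n(A)\le e^{n\lambda^2}P^n(A).\tag7$$

Here $n\lambda^2$ is a constant multiple of $a^2$. By (3), the empirical measure of a $Q_0$-sample is an admissible $G$ with probability at least $1/2$. Now (7) gives the lower bound in (a).

For (b), take

$$Q=\Big(1-\frac1{4n}\Big)Q_0+\frac1{4n}\,\mathcal N(0,I).$$

This distribution is within $Ca/\sqrt n$ of $P$, and all its deepest points have norm greater than $2\eta r_n$. Let $A=\{|\hat T|\ge\eta r_n\}$. If $Q^n(A)\le1/2$, the claim holds with $G=Q$. Otherwise $Q_0^n(A)\ge1/4$, because $Q^n$ and $Q_0^n$ are within total variation distance $1/4$. Then (7) gives the claim with $G=P$. ∎

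**PROOF OF THEOREM 3:** By (2), the convex sets $R(\epsilon)/\epsilon$ are uniformly bounded for small $\epsilon$. By Blaschke's selection theorem, they converge to a compact convex set $J$ along a sequence that attains the upper limit of the volumes. We may assume $\operatorname{vol}J>0$. Their support functions $h_\epsilon\ge0$ converge uniformly to the support function $h$ of $J$. By (5),

$$\epsilon^{-1}\,\mathbb P\{0<u'X<\epsilon h_\epsilon(u)\}\le1.\tag8$$

Put $f(u)=2/[h(u)+h(-u)]$, and let $du$ denote the uniform probability measure on the sphere. For fixed $x\ne0$,

$$\epsilon^{-1}\int f(u)\,1\{0<u'x<\epsilon h_\epsilon(u)\}\,du$$

converges to $c_d/|x|$ times the average of $fh$ over the unit sphere of $x^\perp$. That average equals $1$, because $f(u)h(u)+f(-u)h(-u)=2$. Multiply (8) by $f$ and integrate. Fatou's lemma gives $\bar p\le\int f\,du$.

The function $f$ is the radial function of the polar $J_0^\circ$ of the symmetric body $J_0=(J-J)/2$. The Blaschke–Santaló inequality states that $\operatorname{vol}J_0\operatorname{vol}J_0^\circ\le(\operatorname{vol}B)^2$, and the Brunn–Minkowski inequality gives $\operatorname{vol}J_0\ge\operatorname{vol}J$ (Schneider, 2014). Thus

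$$\bar p^{\,d}\le\int f^d\,du=\frac{\operatorname{vol}J_0^\circ}{\operatorname{vol}B}\le\frac{\operatorname{vol}B}{\operatorname{vol}J}.$$

This proves the inequality, and both sides of it vanish when $\bar p=\infty$.

If $P$ is spherically symmetric, $R(\epsilon)$ is a ball whose radius $r$ satisfies $\mathbb P\{0<X_1<r\}=\epsilon$. When $\bar p<\infty$, dominated convergence gives $\mathbb P\{0<X_1<r\}/r\to\bar p$ as $r\to0$. So equality holds. ∎

**PROOF OF THEOREM 4:** Put $f_u(\theta)=u'\gamma(\theta)$. Up to positive multiples, these are all the nonzero forms of degree $m$ in $(\cos\theta,\sin\theta)$. Each has at most $m$ zeros modulo $\pi$, counted with multiplicity, so Theorem 2 applies. Note that $\gamma(\theta)'\gamma(\phi)=\cos^m(\theta-\phi)$. Define

$$L(u,h)=\mathbb P\{0<u'X<h\}=\frac1{2\pi}\operatorname{Leb}\{\theta\in[0,\pi):|f_u(\theta)|<h\},\qquad\beta=\frac2\pi\,2^{-1/m}.$$

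Then $D(t)=1/2-\sup_uL(u,u't)$.

**(B) PROPERTY:** *Let $0<h_n\to0$. If $u_n\to u$, then*

$$\limsup h_n^{-1/m}L(u_n,h_n)\le\beta\,1\{u\in\Gamma\}.$$

*For each $u\in\Gamma$ there are $u_n\to u$ such that $h_n^{-1/m}L(u_n,\tilde h_n)\to\beta$ whenever $\tilde h_n/h_n\to1$.*

PROOF OF PROPERTY (B). We use the theorem of Pólya (1928): for a monic polynomial $w$ of degree $k$, the set $\{x\in\mathbb R:|w(x)|\le h\}$ has length at most $4(h/2)^{1/k}$.

Modulo $\pi$, the set $\{|f_{u_n}|<h_n\}$ shrinks to the zeros of $f_u$. Let $\theta_0$ be a zero of multiplicity $k$, and put $x=\tan(\theta-\theta_0)$. Then

$$f_{u_n}(\theta)=\cos^m(\theta-\theta_0)\,p_n(x),$$

where the polynomials $p_n$ have degree at most $m$ and converge to $x^kq(x)$, with $q(0)\ne0$. Factor $p_n=w_nq_n$, where $w_n$ is monic and carries the $k$ roots that tend to zero. Then $q_n\to q$. By Pólya's theorem, this zero contributes length at most

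$$(4+o(1))\big(h_n/(2|q(0)|)\big)^{1/k}.$$

For $k<m$ this is $o(h_n^{1/m})$. If $k=m$, then $f_u=q(0)\sin^m(\theta-\theta_0)$. In that case $u=\pm\gamma(\theta_0+\pi/2)\in\Gamma$, $|q(0)|=1$, and there is no other zero. This proves the upper bound.

For attainment, let $\psi$ be the Chebyshev polynomial of degree $m$, and put $l_n=2(h_n/2)^{1/m}$. The polynomial $h_n\psi(x/l_n)$ is monic and converges to $x^m$. Let $u_n$ be the coefficient vector of the corresponding form, normalized and signed so that $u_n\to u$. The length of $\{|\psi|<c\}$ tends to $2$ as $c\to1$. Hence $\{|f_{u_n}|<\tilde h_n\}$ has length $(2+o(1))l_n$, and (B) is established.

By (B) and compactness, $\sup_uL(u,h)=O(h^{1/m})$. Conversely, let $t_n\to0$ with $t_n/|t_n|\to e$. Since $\Gamma$ is symmetric and spans $\mathbb R^d$, some $u\in\Gamma$ has $u'e>0$. The second part of (B) gives

$$1/2-D(t_n)\ge(\beta+o(1))(|t_n|\,u'e)^{1/m}.$$

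So $1/2-D(t)$ has exact order $|t|^{1/m}$ near the origin. Together with Theorem 2, this proves (a).

Now let $m\ge3$. Let $\theta_1<\dots<\theta_n$ be the ordered angles of the sample, $\xi_i$ the attached signs, and $S_k=\xi_1+\dots+\xi_k$. The simple random walk $S$ is independent of the angles.

On $(0,\pi)$, $f_u(\theta)$ is $\sin^m\theta$ times a polynomial in $\cot\theta$ of degree at most $m$, and this polynomial is arbitrary up to scale. The possible sign functions of $f_u$ are therefore exactly those with at most $m$ changes. Call $\omega\in\{\pm1\}^n$ admissible if it has at most $m$ sign changes. A small perturbation of $u$ removes observations from the boundary of $H_{u0}$ without increasing its count. Thus

$$nD_n(0)=\min_{\omega\text{ admissible}}N(\omega),\qquad N(\omega)=\#\{i:\xi_i\omega_i=1\}.\tag9$$

By Donsker's theorem and Skorokhod's representation, we may arrange that $n^{-1/2}S_{\lfloor nx\rfloor}$ converges uniformly in probability to a Brownian motion $W(x)$. We may then take

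$$Z(u)=\frac12\int_0^1\operatorname{sign}f_u(\pi x)\,dW(x).$$

This is a signed sum of at most $m+1$ increments of $W/2$, and it is continuous in $u$. The process $\sqrt n(P_nH_{u0}-1/2)$ converges to it uniformly in probability.

Almost surely, $W$ takes both signs arbitrarily near $0$. If $f_u$ has fewer than $m$ sign changes, reversing its sign on a suitable short initial interval then lowers $Z$. Hence, almost surely,

$$\text{for every minimizer }u\text{ of }Z,\ f_u\text{ has }m\text{ simple zeros in }(0,\pi).\tag{10}$$

In particular $Z>\min Z$ on the compact set $\Gamma$, so $K$ contains a neighborhood of the origin. It is bounded because $\Gamma$ is symmetric and spans $\mathbb R^d$.

Put $b_n=n^{-3/2}\log n$. Stochastic equicontinuity of the empirical process on half spaces (Pollard, 1984, Chapter VII) gives, uniformly in $u$ and $|t|\le b_n$,

$$\sqrt n\,(P_nH_{ut}-1/2)\ \ge\ Z(u)-\sqrt n\,L(u,u't)+o_p(1),\tag{11}$$

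with equality when $u't\ge0$.

This approximation does not identify $\mathcal T_n$, because the limiting depth is constant on $K$. We must control the counts exactly. Put $g_n=n^{-7/5}$ and $\ell=\lfloor n^{4/5}\rfloor$. Call an index $k\in[\ell+2,n-\ell-2]$ *critical* if either

$$\min_{|i-k|\le\ell}(S_i-S_k)\ge-3m\qquad\text{or}\qquad\max_{|i-k|\le\ell}(S_i-S_k)\le3m.$$

With probability tending to one, the following three statements hold.

(E1) $\|\mathcal T_n\|\le b_n$.

(E2) No interval of length $g_n$ contains four of the angles.

(E3) $\theta_{i+1}-\theta_i>g_n$ whenever $|i-k|\le1$ for some critical $k$.

Statement (E1) follows from (a), since $m\ge3$. Statement (E2) fails with probability $O(n^4g_n^3)=O(n^{-1/5})$. For (E3), apply the reflection principle to the independent walks on the two sides of $k$. It shows that $k$ is critical with probability $O(1/\ell)$. Independently, a given spacing is at most $g_n$ with probability $O(ng_n)$. So (E3) fails with probability $O(n^2g_n/\ell)=O(n^{-1/5})$.

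Every subsequence has a further subsequence along which, almost surely, (E1)–(E3) hold eventually, the remainder in (11) tends to zero, and the empirical distribution of the angles converges to the uniform. It suffices to prove both conclusions of (b) along such a subsequence. Fix a sample path with these properties and (10).

**(C) PROPERTY:** *Suppose $u_n$ converges to a minimizer of $Z$, $|t_n|\le b_n$, and $P_nH_{u_nt_n}\le D_n(0)$. Then $P_nH_{u_nt_n}=D_n(0)$ for large $n$.*

PROOF OF PROPERTY (C). By (10), $f_{u_n}$ has $m$ simple zeros $z_{nj}$, which converge to distinct points of $(0,\pi)$. For some $c>0$ and all large $n$,

$$|f_{u_n}(\theta)|\ge c\min_j|\theta-z_{nj}|\qquad\text{on }[0,\pi].$$

Thus $\{|f_{u_n}|\le b_n\}$ is covered by $m$ intervals about the zeros, each of length $O(b_n)=o(g_n)$. Call them windows. An observation whose angle is outside the windows lies in $H_{u_nt_n}$ exactly when $\xi_if_{u_n}(\theta_i)>0$.

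Let $\omega_i=\operatorname{sign}f_{u_n}(\theta_i)$, with value $+1$ at a zero. This pattern has $m$ changes. The $j$th occurs between indices $k_j$ and $k_j+1$, where $\theta_{k_j}\le z_{nj}\le\theta_{k_j+1}$. The $k_j$ are separated from one another, and from $0$ and $n$, by distances of order $n$. By (E2) and (9),

$$N(\omega)\le nP_nH_{u_nt_n}+3m\le\min N+3m.$$

Moving the $j$th change from $k_j$ to $i$, where $|i-k_j|\le\ell$, gives another admissible pattern. It alters $N$ by $\pm(S_i-S_{k_j})$, with a sign that depends only on $j$. Therefore every $k_j$ is critical.

By (E3), the $j$th window contains at most one angle, which must be $\theta_{k_j}$ or $\theta_{k_j+1}$. At each such angle replace $\omega_i$ by $-\xi_i$. This moves each change by at most one place, so the new pattern $\omega^*$ is admissible. It counts no observation inside a window. Hence

$$nD_n(0)\le N(\omega^*)\le nP_nH_{u_nt_n}\le nD_n(0),$$

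and (C) is established.

We next show that the origin is deepest. Let $u_n$ minimize $P_nH_{u0}$. Every subsequence has a further subsequence along which $u_n$ converges to a minimizer $u$ of $Z$. Apply the preceding argument with $t_n=0$. The pattern $\omega^*$ minimizes $N$, so its change positions are also critical. By (E3), the corresponding gaps between angles are longer than $g_n$.

Let $\hat u_n$ be the unit vector whose form vanishes at the midpoints of these gaps and has signs $\omega^*$. Then $\hat u_n\to u$, and the windows of $\hat u_n$ eventually contain no angle. Consequently

$$P_nH_{\hat u_nt}=D_n(0)\qquad\text{for all }|t|\le b_n.$$

With (E1), this shows that $\max D_n=D_n(0)$ for all large $n$.

It remains to find the limit of $K_n=n^{m/2}\mathcal T_n$. Suppose $\tau_n\in K_n$ and $\tau_n\to\tau$ along a subsequence. For $u\in\Gamma$ with $u'\tau>0$, take $u_n$ from the second part of (B), with $h_n=n^{-m/2}u'\tau$. Since $\sqrt n(D_n(0)-1/2)\to\min Z$, the equality case of (11) gives

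$$\min Z\le Z(u)-\beta(u'\tau)^{1/m}.$$

These inequalities say exactly that $\tau\in K$.

Conversely, let $\tau$ be interior to $K$, and put $t_n=n^{-m/2}\tau$. Suppose $\tau\notin K_n$ infinitely often. Along a subsequence there are then $u_n\to u$ with $P_nH_{u_nt_n}<D_n(0)$. By (11) and (B),

$$Z(u)-\beta(u'\tau)_+^{1/m}\,1\{u\in\Gamma\}\le\min Z.$$

If $u\in\Gamma$, this is impossible, because $\tau$ is interior to $K$ and $Z(u)>\min Z$. If $u\notin\Gamma$, then $u$ minimizes $Z$, which contradicts (C).

Thus the convex sets $K_n$ eventually contain each interior point of $K$, and they have no limit point outside $K$. By convexity, they converge to $K$ in the Hausdorff metric. ∎

**PROOF OF PROPOSITION 5:** Write $k=2j+1$ and $c=\sin(\pi/(4k))$. Take $k$ sectors with apex at the origin, equally spaced axes, and half-angle $\pi/(4k)$. Let the direction of $X$ be uniform over these sectors. Let $|X|$ be independent of the direction, with a distribution function $F$ that is positive on $(0,\infty)$ and satisfies $nF(a_n/c)\to0$. One choice is the density on $(0,1)$ proportional to $r\mapsto\min\{n^{-2}:a_n\ge cr\}$, where an empty minimum is $1$.

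Call a union of $j$ consecutive sectors a block. The $k$ blocks have equally spaced axes, and we use two facts about them.

- Every unit vector $u$ is within angle $\pi/k$ of the axis of some block, and $u'x\ge c|x|$ on that block.
- If $u$ is the axis of a block, then $u'x\le-c|x|$ on all the other sectors.

It follows that $D(0)=j/k$. For $t\ne0$, some block axis $u$ has $u't>0$, and then $D(t)\le(j/k)(1-F(u't))<j/k$. So the origin is the unique deepest point.

With probability tending to one, every observation has norm greater than $a_n/c$. The same two facts then show that, for all $|t|\le a_n$, $D_n(t)$ equals the smallest empirical mass of a block. Hence $\mathcal T_n$ either contains the disc $\{|t|\le a_n\}$ or misses it. In both cases $\|\mathcal T_n\|\ge a_n$. ∎

**REMARK.** The restriction $d\ge4$ in Theorem 4(b) makes the windows much shorter than a typical spacing of the angles. For $d=3$, part (a) gives an error of order $1/n$, which is the order of the spacings themselves. We have not determined the limit in that case.

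## 5 References

Bai, Z.-D. and He, X. (1999) Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.* **27**:1616–1637.

Bočinec, F. and Nagy, S. (2025) Location and scatter halfspace median under α-symmetric distributions. arXiv:2512.07634.

Caplin, A. and Nalebuff, B. (1988) On 64%-majority rule. *Econometrica* **56**:787–814.

Chen, M., Gao, C. and Ren, Z. (2018) Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46**:1932–1960.

Devroye, L. and Lugosi, G. (2001) *Combinatorial Methods in Density Estimation.* Springer, New York.

Donoho, D.L. and Gasko, M. (1992) Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20**:1803–1827.

Liu, R. (1990) On a notion of data depth based on random simplices. *Ann. Statist.* **18**:405–414.

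Massé, J.-C. (2002) Asymptotics for the Tukey median. *J. Multivariate Anal.* **81**:286–300.

Milasevic, P. and Ducharme, G.R. (1987) Uniqueness of the spatial median. *Ann. Statist.* **15**:1332–1333.

Minsker, S. and Strawn, N. (2024) The geometric median and applications to robust mean estimation. *SIAM J. Math. Data Sci.* **6**:504–533.

Nolan, D. (1999) On min-max majority and deepest points. *Statist. Probab. Lett.* **43**:325–333.

Pollard, D. (1984) *Convergence of Stochastic Processes.* Springer, New York.

Pólya, G. (1928) Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*, 228–232.

Ramsay, K., Jagannath, A. and Chenouri, S. (2022) Differentially private multivariate medians. arXiv:2210.06459.

Rousseeuw, P.J. and Ruts, I. (1999) The depth function of a population distribution. *Metrika* **49**:213–244.

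Schneider, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, Cambridge.

Tukey, J.W. (1975) Mathematics and the picturing of data. In *Proc. Intl. Congress of Mathematicians*, Vancouver **2**:523–531.

Zhu, B., Jiao, J. and Steinhardt, J. (2020) When does the Tukey median work? arXiv:2001.07805.

Zuo, Y. and Serfling, R. (2000) On the performance of some robust nonparametric location measures relative to a general notion of multivariate symmetry. *J. Statist. Plann. Inference* **84**:55–79.
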